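# The Communication Cost of Sensing Noise in Over-the-Air Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper considers an over-the-air federated edge learning (Air-FEEL) system in which $K$ devices sense the same $d$-dimensional samples through independent clutter and noise of power $\nu^2$. Averaging local gradients leaves a bias that neither larger batches nor more devices remove. The devices can reduce this bias by exchanging information about their observations, and we determine how much they must exchange. Let $A$ bound the sensitivity of the gradient to the data, and let $\kappa=A^2\nu^2/\varepsilon^2$. For high-dimensional data and large $\kappa$, estimating a gradient of the clean loss to accuracy $\varepsilon$ takes $\Theta(\kappa)$ devices. It takes $\Theta(d\kappa\ln^2\kappa)$ bits under orthogonal access, or normalized transmit energy $\Theta(d\kappa\ln^2\kappa/K)$ over the air. Finding an $\varepsilon$-stationary point of an $L$-smooth non-convex loss with initial gap $\Delta$ multiplies both costs by $\Theta(\Delta L/\varepsilon^2)$. The converses allow arbitrary coding, interaction and local computation, and an explicit scheme attains them. Sensing power and communication can therefore be traded at a rate known up to universal constants, until clutter dominates.

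## I. Introduction

Integrated sensing, communication, and computation (ISCC) rests on the premise that these three processes compete for resources and should be designed together. Wen *et al.* [1] developed this premise for Air-FEEL. Their devices sense a common target, compute gradients on the noisy samples, and aggregate them by over-the-air computation (AirComp). Their convergence bound describes one algorithm, and it is derived after linearizing the gradient in the sensing error. It leaves open how much communication *any* algorithm needs in order to make up for poor sensing. This paper answers that question.

### A. Related Works

Resource allocation for ISCC-based learning is studied in [1]–[3] by optimizing upper bounds on convergence. Both [1] and [3] treat the sensing perturbation of the gradient as unbiased, which holds only to first order. Converses for over-the-air convex optimization appear in [4], where the transmitter already has an unbiased gradient.

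The CEO problem [5], [6] concerns many noisy views of one source, and [7] identifies the gain from uncoded transmission in that setting. Related interactive bounds for estimating a Gaussian mean are given in [8], [9]. These results give the cost of reconstructing the source. A learner needs only one population average, and it may try to obtain that average without reconstructing any sample.

The closest lower bounds involve two parties. They cover correlation estimation [10], expectations under product distributions [11], and Gap-Majority composed with a Boolean function [12]. No reduction that splits our devices into two groups gives the bound sought here. Once $K$ is a large multiple of $\kappa$, the larger group has enough views to estimate the gradient alone.

### B. Contributions

- **A multi-party converse for gradient estimation:** Accuracy $\varepsilon$ requires $\Omega(\kappa)$ devices and $\Omega(d\kappa\ln^2\kappa)$ nats of uplink information. This holds even if the gradient is a scalar, the loss is known, and one device has a free uplink (Theorem 1). The main step shows that, for a suitable data distribution, a protocol learns about the population only from samples that it localizes individually.

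- **A converse for non-convex training:** An online learner must pay this cost $\Omega(\Delta L/\varepsilon^2)$ times (Theorem 2).

- **A matching ISCC scheme:** Fusing many samples coarsely and a few samples finely attains both converses, under orthogonal multiple access (OMA) and under AirComp (Theorem 3).

Several ingredients are borrowed. The hard distribution uses Wyner's random binning [13], and the bound on the score is that of Barnes and Özgür [9]. Conditional-variance arguments for communication bounds appear in [11], [12]. Hiding a chain of directions follows [14], [15]. The scheme combines multilevel Monte Carlo [16], [17] with constant-modulus signaling [18].

## II. System Model

### A. Cooperative Air-FEEL System

A server and $K$ devices seek a stationary point of
$$F(w)=\mathbb E\,f(w;x,\xi),\qquad w\in\mathbb R^N,$$
where $x\in\mathbb R^d$ is a clean feature vector and $\xi$ is its label. In round $t=0,\dots,R-1$, the server broadcasts a model $w^{(t)}$ and a batch size. The devices sense a fresh i.i.d. batch and communicate. The server then chooses $w^{(t+1)}$ by any rule, and the output is $w^{(R)}$. Public and private randomness are allowed.

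### B. Sensing Model

Device $k$ obtains the following *view* of sample $i$:
$$y_{k,i}=x_i+n_{k,i},\qquad n_{k,i}\sim\mathcal N\Big(0,\frac{\nu^2}{d}\mathrm{Id}\Big),\qquad \nu^2=\delta_c^2+\frac{\delta_s^2}{P}. \tag{1}$$
Here $\delta_c^2$ is the residual clutter power, $\delta_s^2$ is the sensing noise power, and $P$ is the sensing power. The errors are independent across devices and samples.

This is the model of [1] with white errors and synchronized devices. Our converses also cover devices that sense different samples or use less power, because a device can discard or degrade its views.

### C. Local Computation Model

For each sample $i$ of round $t$, every device receives the whole function $x\mapsto\nabla_wf(w^{(t)};x,\xi_i)$. Computation and memory are unlimited. As in [1], learning is online: a sample supplies gradients only at the model of its own round.

### D. Uplink Model

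The downlink is noiseless and free, so the server may feed back everything it receives. Device 1 is the *lead*, and devices $2,\dots,K$ are *helpers*. To separate the cost of cooperation from that of an ordinary gradient upload, we make the lead's uplink free. Our scheme uses that link for only one gradient per round. The helpers use one of two channels.

- **OMA:** They send at most $B$ bits in total per round, in an order determined by earlier transmissions.
- **AirComp:** In each slot the server receives $h\sum_{k\ge2}s_k+\mathcal N(0,N_0)$, where $s_k\in\mathbb R$ is the symbol of helper $k$. That helper spends energy at most $E_k$ per round, and $E=\sum_{k\ge2}E_k$.

Define the per-round *information budget* as
$$\mathcal I=B\ln2\quad\text{(OMA)},\qquad \mathcal I=\frac{(K-1)h^2E}{2N_0}\quad\text{(AirComp)}. \tag{2}$$

One abstraction covers both channels. A *protocol* is a sequence $\Pi$ of public messages. Earlier messages determine the next sender, and the law of the next message depends only on them and on that sender's views. Let $y_k$ collect the views of device $k$. The protocol has budget $\mathcal I$ if
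$$I(y_2,\dots,y_K;\Pi\mid y_1)\le\mathcal I$$
for every joint law of the views.

Once the labels and public randomness are fixed, $r$ rounds form a protocol with budget $r\mathcal I$. For OMA this is immediate. For AirComp, publish the $K-1$ variables $hs_k+\mathcal N(0,N_0/(K-1))$ separately. Their sum reproduces the channel output, and each carries at most $(K-1)h^2\mathbb Es_k^2/(2N_0)$ nats.

## III. Convergence Limits of Cooperative Air-FEEL

### A. Basic Assumptions and Gradient Bias

A *problem* is a loss and a data distribution satisfying the following conditions, which correspond to the four assumptions of [1].

**Assumption 1.** $\|\nabla_x\nabla_wf\|_{\mathrm F}\le A$ everywhere.

**Assumption 2.** On clean samples, $\mathbb E\nabla_wf=\nabla F$ and $\mathbb E\|\nabla_wf-\nabla F\|^2\le\sigma^2$.

**Assumption 3.** $F(0)-\inf F\le\Delta$.

**Assumption 4.** $\nabla F$ is $L$-Lipschitz.

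These conditions do not make noisy gradients unbiased. Take $d=N=1$, $x\equiv0$ and $f=Lw^2/2+Aw\cos x$. The clean gradient is $Lw+A$, while every average of noisy gradients has mean $Lw+Ae^{-\nu^2/2}$. Hence the convergence to zero in [1, Theorem 1] holds for the linearized gradient, but can fail for the actual one.

Throughout, $C$ denotes a sufficiently large universal constant, and all implied constants are universal. We work in the regime
$$\sigma\ge A\nu,\qquad \kappa:=\frac{A^2\nu^2}{\varepsilon^2}\ge C,\qquad \frac{\Delta L}{\varepsilon^2}\ge C. \tag{3}$$
A scheme has *size at most $D$* if $D$ bounds $K$, $\kappa$, $\Delta L/\varepsilon^2$, and the total numbers of samples, rounds and uplink slots. The converses assume $d\ge C\ln D$, so all these quantities may be exponentially large in $d$.

### B. Cost of One Accurate Gradient

Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Both converses rest on the next lemma.

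**Lemma 1 (Hidden Bias).** *There are universal constants $\delta\in(0,1)$, $\beta=\delta/80$ and $d_0$ with the following property. Let $d\ge d_0$, $1\le q\le d$, $J\ge1$ and $0<\rho\le\beta^J/2$. Then there exist finitely supported laws $\mathcal P_\theta$ of $(x,\xi)$, indexed by $\theta\in\{\pm1\}^q$, and smooth maps $V(\cdot,\xi):\mathbb R^d\to\mathbb R^q$ such that:*

1. *The marginal laws of $x$ and of $\xi$ do not depend on $\theta$.*
2. *$\|V\|\le1$, $\|\nabla_xV\|_{\mathrm F}\le16/(\delta\nu)$, and $\mathbb E_\theta[V\mid\xi]=J\rho\,\theta/\sqrt q$.*
3. *Fix any $n$ labels and draw the features independently from their conditional laws. Run on the views a protocol with budget $\mathcal I$ and at most $M$ messages, where $M,nK,nJ\le e^d$. If $\theta$ and $\theta'$ differ in one coordinate, the transcript laws satisfy*
$$\mathsf H^2(P_\theta,P_{\theta'})\le\frac{5120\,\rho^2\mathcal I}{d}+e^{-d}. \tag{4}$$

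*Proof:* See Appendix A. ∎

We use the lemma with
$$a=\frac{\delta A\nu}{16},\qquad J=\max\Big\{l\in\mathbb Z:\beta^l\ge\frac{500\varepsilon}{a}\Big\},\qquad \rho=\frac{250\varepsilon}{aJ}. \tag{5}$$
Under (3), we have $1\le J\le\kappa$, $\rho\le\beta^J/2$, $a\le\sigma$ and $\rho^{-2}=\Theta(\kappa\ln^2\kappa)$.

**Theorem 1.** *Let $d\ge C\ln D$. Suppose that a one-round scheme of size at most $D$ gives the server an estimate $\hat g$ with $\mathbb E\|\hat g-\nabla F(0)\|^2\le\varepsilon^2$ on every problem. Then*
$$K=\Omega(\kappa),\qquad \mathcal I=\Omega(d\kappa\ln^2\kappa).$$
*This holds even if $N=1$, there are no labels, and all parties know $f$.*

*Proof:* Take $q=1$, fix one label value, and let $f=L\|w\|^2/2-aV(x)w_1$. Assumptions 1–4 hold, and $\partial_1F(0)=-250\varepsilon\theta$. By Markov's inequality, the sign of $\hat g_1$ identifies $\theta$ with error probability at most $250^{-2}$. Total variation is at most $\mathsf H$, so $\mathsf H^2\ge0.9$. Since $M,nK,nJ\le D^2\le e^d$, inequality (4) gives $\mathcal I=\Omega(d/\rho^2)$.

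For the bound on $K$, note that the residuals $y_{k,i}-\bar y_i$ are independent of the samples and of the mean views $\bar y_i$. A single lead with noise power $\nu^2/K$ can therefore simulate the whole scheme with $\mathcal I=0$. If $\kappa/K\ge C$, this contradicts the bound just proved. ∎

### C. Cost of Training

**Theorem 2.** *Let $d\ge C\ln D$ and $N\ge C(\Delta L/\varepsilon^2)\ln D$. Suppose that a scheme of size at most $D$ achieves $\mathbb E\|\nabla F(w^{(R)})\|^2\le\varepsilon^2$ on every problem. Then*
$$K=\Omega(\kappa),\qquad R=\Omega\Big(\frac{\Delta L}{\varepsilon^2}\Big),\qquad R\,\mathcal I=\Omega\Big(\frac{\Delta L}{\varepsilon^2}\,d\kappa\ln^2\kappa\Big).$$

*Proof:* See Appendix B. ∎

**Remark 1 (Batch Size Cannot Replace Communication).** The number of samples enters these theorems only through the condition $d\ge C\ln D$. Even $e^{d/C}$ samples, processed with unlimited computation, save at most a constant factor over the scheme below.

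## IV. Joint Batch Size and Fusion Precision Design

### A. Fusion of One Sample

The assumptions place no bound on $x$, so linear transmission of the views could need unbounded energy. The helpers instead send phases at two wavelengths, and the lead unwraps them using its own view.

**Lemma 2.** *There is a universal $C_0\ge1$ such that, for every integer $1\le p\le K-1$, the lead can form an estimate $\hat x^{[p]}$ with*
$$\mathbb E\big[\|\hat x^{[p]}-x\|^2\mid x\big]\le C_0\nu^2/p\qquad\text{for all }x.$$
*The helpers use $4dp$ bits under OMA. Under AirComp they use $4d$ slots and total energy $2dpN_0/((K-1)h^2)$.*

*Proof:* See Appendix C. ∎

### B. Batch Size Allocation

Let $m=\lceil\log_2(72C_0\kappa)\rceil$, and set
$$p_0=1,\quad n_0=\Big\lceil\frac{32\sigma^2}{\varepsilon^2}\Big\rceil,\qquad p_l=\min\{m2^l,2^m\},\quad n_l=2^{m-l+1}\quad(1\le l\le l_*),$$
where $l_*\le m$ is the first index with $p_l=2^m$. Let $\hat x^0$ be the lead's view, and let $\hat x^l=\hat x^{[p_l]}$ for $l\ge1$.

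Split the batch into disjoint groups $\mathcal G_l$ of sizes $n_l$. With $g_i(x)=\nabla_wf(w;x,\xi_i)$, define
$$\hat g=\frac1{n_0}\sum_{i\in\mathcal G_0}g_i(\hat x_i^0)+\sum_{l=1}^{l_*}\frac1{n_l}\sum_{i\in\mathcal G_l}\big[g_i(\hat x_i^l)-g_i(\hat x_i^{l-1})\big]. \tag{6}$$

### C. Overall Algorithm

**Algorithm 1.** Start from $w=0$ and repeat the following for $R=\lceil4\Delta L/\varepsilon^2\rceil$ rounds.

1. All devices sense $\sum_ln_l$ samples.
2. The helpers transmit the signals needed for (6), and the server relays their averages to the lead.
3. The lead uploads $\hat g$, and the server sets $w\leftarrow w-\hat g/L$.

Output one of the $R$ broadcast models, chosen uniformly at random.

**Theorem 3.** *Let $K\ge C\kappa$. Each round of Algorithm 1 uses $O(\sigma^2/\varepsilon^2)$ samples and gradient evaluations, has budget $\mathcal I=O(d\kappa\ln^2\kappa)$, and achieves $\mathbb E\|\hat g-\nabla F(w)\|^2\le\varepsilon^2/4$. Under AirComp, the helpers use $O(d\kappa)$ slots per round. The output satisfies $\mathbb E\|\nabla F\|^2\le\varepsilon^2$, even if each upload suffers independent zero-mean noise of power $\varepsilon^2/4$.*

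*Proof:* Each $g_i$ is $A$-Lipschitz. The expectations in (6) telescope, so the squared bias is at most $C_0A^2\nu^22^{-m}$.

The summands are independent. One in $\mathcal G_0$ has variance at most $2\sigma^2+2A^2\nu^2\le4\sigma^2$, and one in $\mathcal G_l$ has variance at most $4C_0A^2\nu^2/p_{l-1}$. We have $n_1p_0=2^m$, and $n_lp_{l-1}=m2^m$ for $l\ge2$. Hence
$$\mathbb E\|\hat g-\nabla F\|^2\le\frac{4\sigma^2}{n_0}+\frac{9C_0A^2\nu^2}{2^m}\le\frac{\varepsilon^2}4.$$
The resource bounds follow from Lemma 2, since $\sum_{l\ge1}n_l\le2^{m+1}$ and $\sum_{l\ge1}n_l(p_l+p_{l-1})\le4m^22^m$.

For the received gradient $\tilde g$, smoothness gives
$$F(w-\tilde g/L)\le F(w)-\frac{\|\nabla F(w)\|^2-\|\tilde g-\nabla F(w)\|^2}{2L}.$$
Summing over the rounds bounds the average of $\mathbb E\|\nabla F\|^2$ by $2\Delta L/R+\varepsilon^2/2\le\varepsilon^2$. ∎

Algorithm 1 has size polynomial in $d$, $K$, $\sigma/\varepsilon$ and $\Delta L/\varepsilon^2$. Combining it with Theorem 2 gives the optimal cost.

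**Corollary 1.** *Assume (3), $K\ge C\kappa$, and the dimension conditions of Theorem 2, with $D$ at least the size of Algorithm 1. Among schemes of size at most $D$, the least total helper cost of reaching an $\varepsilon$-stationary point is*
$$RB=\Theta\Big(\frac{\Delta L\,dA^2}{\varepsilon^4}\Big(\delta_c^2+\frac{\delta_s^2}{P}\Big)\ln^2\kappa\Big) \tag{7}$$
*bits under OMA. Under AirComp, the least total energy $RE$ has the order of (7) multiplied by $N_0/(Kh^2)$.*

## V. Implications for System Design

### A. Effects of Sensing Power

If $\kappa\le1/8$, the first term of (6) is already accurate enough and no helper is needed. If $\kappa$ is large and sensing noise dominates clutter, (7) fixes the product of sensing power and communication up to the factor $\ln^2\kappa$. Once $P\ge\delta_s^2/\delta_c^2$, more power changes $\kappa$ by at most a factor of two. In the worst case, accuracy far below $A\delta_c$ then requires communication at every sensing power.

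### B. Effects of Multiple Access

Suppose the helpers use orthogonal Gaussian links with the same $h$ and $N_0$. Their budget is then $\mathcal I=h^2E/(2N_0)$, and the proof of Lemma 2 applies with $p$ helpers transmitting at amplitude $\sqrt{N_0}/h$. Comparing with (2), the optimal AirComp scheme uses $\Theta(K)$ times less helper energy than the optimal orthogonal scheme.

### C. Effects of Device Numbers

The best worst-case accuracy with $K$ devices is $\Theta(A\nu/\sqrt K)$. Under OMA, reaching it costs $\Theta(dK\ln^2K)$ bits per gradient, however few parameters the model has.

## VI. Conclusion

We determined, up to universal constants, the bits and the over-the-air energy needed to learn below the error floor of a single sensing device. The results are worst-case statements for high-dimensional data, aligned views, and equal noise levels and channel gains. The constants in the converses are not optimized.

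Two questions remain open. We have not shown that $O(d\kappa)$ AirComp slots is optimal when transmit energy is plentiful. Also, Theorem 2 concerns online learning. If old samples can be re-evaluated at new models, Theorem 1 still applies, but our proof does not give the additional factor $\Delta L/\varepsilon^2$.

## Appendix A: Proof of Lemma 1

Rescale the features so that the noise is $\mathcal N(0,\mathrm{Id})$, that is, $\nu=\sqrt d$. Assume that $d$ is large. Let $\mathcal B=\{c\in\mathbb R^d:\|c\|\le2\sqrt d\}$, and let $\mu$ be the standard Gaussian conditioned on $\mathcal B$. We use two published facts.

**(F1)** A set whose $\mu$-measure is $\Pr(\mathcal N(0,1)>s)$ has $\mu$-boundary measure at least $e^{-s^2/2}/\sqrt{2\pi}$ [19]. By the Gaussian tail bound and the co-area inequality, every Lipschitz $g\ge0$ with $\mu(g>0)\le e^{-10d}$ therefore satisfies
$$\int\|\nabla g\|\,d\mu\ge4\sqrt d\int g\,d\mu .$$

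**(F2)** The law $\mathcal N(x,\mathrm{Id})$ conditioned on a ball has covariance at most $\mathrm{Id}$ [20].

The feature will be a sum of codewords, called *digits*, at geometrically decreasing scales. A transcript *localizes* a digit if its likelihood at the true value is exponentially larger than its average under $\mu$. Steps 4 and 5 bound the cost of localization. Step 6 shows that the other digits reveal almost nothing about $\theta$.

### Step 1: The codebook

Let $\mathcal E$ consist of the functions $\varphi(z)=\int e^{\langle z,y\rangle}Q(dy)$ on $\mathcal B^2$, where $Q$ is a probability measure on the centered ball of radius $\sqrt{d/128}$ in $\mathbb R^{2d}$. These functions satisfy $|\ln\varphi|\le d/4$. Let $\mathcal L$ consist of all sums of at most $e^d$ functions $\ln(\varphi/\varphi')$ with $\varphi,\varphi'\in\mathcal E$.

Take a sequence $\ell_0=0,\ell_1,\dots,\ell_M$ in $\mathcal L$ with $M\le e^d$, and a point $c'\in\mathcal B$. Write $\operatorname{clip}(s)=\min\{1,s_+\}$, and define the following functions of $c\in\mathcal B$:
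$$
\begin{aligned}
v_t&=\ell_t(c,c')-\ln\int e^{\ell_t(\cdot,c')}d\mu, & v'&=\ell_M(c,c')-\ln\int e^{\ell_M(c,\cdot)}d\mu,\\
u_t&=e^{v_t}, & \tilde u_t&=\min\{u_t,e^{51d}\},\\
\chi&=1-\operatorname{clip}(v_M-25d), & \chi'&=1-\operatorname{clip}(v'-25d),\\
X_t&=\max_{s\le t}\operatorname{clip}(v_s-25d), & Y_t&=\max_{s\le t}\Big(\frac{\|\nabla v_s\|}{\sqrt d}-1\Big)_+\operatorname{clip}(50d+1-v_s).
\end{aligned}
$$
The *test functions* are all functions of the forms
$$\tilde u_M\chi,\qquad\tilde u_M\chi(1-\chi'),\qquad\sum_t\tilde u_t(X_t-X_{t-1}),\qquad\sum_t\tilde u_t(Y_t-Y_{t-1}). \tag{8}$$

We claim that this family has a uniform $e^{-5d}$-net of cardinality $\exp(e^{O(d)})$. Fix any constant $C_1$. Truncating the exponential series at degree $O(d)$ approximates each $\varphi\in\mathcal E$, and each of its partial derivatives, within $e^{-C_1d}$. Polynomials of this degree in $2d$ variables form a space of dimension $e^{O(d)}$. A volume bound therefore gives a net of $\exp(e^{O(d)})$ members of $\mathcal E$, with accuracy $O(e^{-C_1d})$ in values and first derivatives.

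Each sequence $(\ell_t)$ involves $e^{O(d)}$ members of $\mathcal E$. The functions (8) are bounded by $e^{O(d)}$. They are also $e^{O(d)}$-Lipschitz in those members (measured by values and first derivatives) and in $c'$, with constants independent of $C_1$. Taking $C_1$ large and adding a net for $c'$ proves the claim.

For each $s\in\{\pm1\}^q$, draw a bin $\mathcal C_s$ of $\lceil e^{C_2d}\rceil$ independent points from $\mu$. For a large universal $C_2$, Hoeffding's inequality and a union bound over the net show that, with probability at least $3/4$,
$$\Big|\frac1{|\mathcal C_s|}\sum_{c\in\mathcal C_s}g(c)-\int g\,d\mu\Big|\le e^{-4d}\qquad\text{for every }s\text{ and every test function }g. \tag{9}$$
Any ball of radius $\delta\sqrt d$ has $\mu$-measure at most $2(2\delta)^d$. So, for a small universal $\delta$, all codewords are pairwise at least $\delta\sqrt d$ apart with probability at least $3/4$. Fix a codebook with both properties.

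### Step 2: The laws $\mathcal P_\theta$ and the map $V$

Put $\gamma_l=\beta^l$ and $\rho_l=\rho/\gamma_l\le1/2$. Draw digits $c_1,\dots,c_J$ independently and uniformly from the codebook, and set
$$x=\sum_{l=1}^J\gamma_lc_l .$$
Let $S_l\in\{\pm1\}^q$ be the bin index of $c_l$. The label is an array $\xi\in\{\pm1\}^{J\times q}$. Its entries are conditionally independent, and $\xi_{l,m}=S_{l,m}$ with probability $(1+\rho_l\theta_m)/2$. This definition makes sense for all $\theta\in[-1,1]^q$.

The label is uniform, which proves part 1. Given $\xi$, the digits are independent and uniform within their bins. The bits $S_{l,m}$ are then independent, with means $\rho_l\theta_m\xi_{l,m}$.

To each prefix $(c_1,\dots,c_l)$ attach a smooth radial bump with values in $[0,1]$, centered at $\sum_{j\le l}\gamma_jc_j$. Choose it to equal 1 within distance $\delta\gamma_l\sqrt d/4$, to vanish beyond distance $\delta\gamma_l\sqrt d/3$, and to have slope at most $16/(\delta\gamma_l\sqrt d)$. With $\odot$ denoting the entrywise product, define
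$$V(x,\xi)=\sum_{l=1}^J\ \sum_{(c_1,\dots,c_l)}\gamma_l\,\mathrm{bump}_{c_1,\dots,c_l}(x)\,\frac{S_l\odot\xi_l}{\sqrt q}.$$

Distinct centers at level $l$ are at least $(\delta-8\beta)\gamma_l\sqrt d$ apart, so their bumps have disjoint supports. A bump at level $l+1$ is supported within $3\gamma_{l+1}\sqrt d$ of its parent's center, where the parent equals 1. Thus at most one bump has a nonzero gradient at any point. This gives $\|V\|\le\sum_l\gamma_l\le1$ and $\|\nabla_xV\|_{\mathrm F}\le16/(\delta\sqrt d)$. On a clean sample, $V=\sum_l\gamma_lS_l\odot\xi_l/\sqrt q$, and part 2 follows.

### Step 3: Transcript likelihoods

Condition every view on having norm at most $5\sqrt d$. Since $\|x_i\|\le\sqrt d$, this changes the joint law by at most $nKe^{-9d/2}\le e^{-3d}$ in total variation. We use these truncated views until the end of Step 6.

From now on, $x\in\mathbb R^{nd}$ denotes all the features. Pad the protocol to exactly $M$ messages, and let $\Pi_t$ denote the first $t$ of them. Each message multiplies the conditional density of the views by a function of one device's views. Hence $y_1,\dots,y_K$ are independent given $(x,\Pi_t)$.

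Let $Q_{k,t}$ be the law of $y_k$ given $\Pi_t$ when $x=0$. The log-likelihood ratio of $\Pi_t$, relative to $x=0$, is
$$\ell_t(x)=\sum_{k=1}^K\ln\frac{\int e^{\langle x,y\rangle}Q_{k,t}(dy)}{\int e^{\langle x,y\rangle}Q_{k,0}(dy)}. \tag{10}$$
Index the digits by $\alpha=(i,l)$. Let two digits $c=c_\alpha$ and $c'=c_{\alpha'}$ range over $\mathcal B$, and fix the others. Since $\beta\le1/80$, the function (10) belongs to $\mathcal L$ up to an additive constant. All quantities of Step 1 are therefore defined. We write them as $\chi^\alpha,X^\alpha_t,Y^\alpha_t$ when the digit matters, and note that $\chi'=\chi^{\alpha'}$.

With all other digits fixed, let $P_c$ be the transcript law when $c_\alpha=c$. Let $\bar P=\int P_c\,\mu(dc)$, with expectation $\bar{\mathbb E}$. Then $u_t(c)$ is the density of $\Pi_t$ under $P_c$ relative to $\bar P$.

One message changes one term of (10), so $|v_t-v_{t-1}|\le d$. Consequently $\tilde u_t=u_t$ whenever $X_t\ne X_{t-1}$ or $Y_t\ne Y_{t-1}$, and also $\tilde u_M\chi=u_M\chi$. Therefore
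$$\mathbb E_cX_M=\bar{\mathbb E}\sum_t\tilde u_t(X_t-X_{t-1}),\qquad\mathbb E_cY_M=\bar{\mathbb E}\sum_t\tilde u_t(Y_t-Y_{t-1}). \tag{11}$$

### Step 4: Localization requires a large score

We prove that, for every digit and every $\theta\in[-1,1]^q$,
$$\mathbb EX_M^\alpha\le20\,\mathbb EY_M^\alpha+4e^{-3d}. \tag{12}$$
We first take $c\sim\mu$, and then pass to the codebook. Put $\Lambda=e^{25d}$ and
$$\omega_t=\min\Big\{1,\frac{u_t}{\Lambda},\frac{\Lambda}{\max_{s<t}u_s}\Big\},\qquad\Psi=\max_{1\le t\le M}u_t\omega_t,\qquad b_t=\max_{s\le t}\frac{\|\nabla v_s\|}{\sqrt d}.$$
At the first time that $u_t\ge\Lambda$, we have $\omega_t=1$. Hence
$$\mathbb E_cX_M\le P_c\big(\max_tu_t\ge\Lambda\big)\le\bar{\mathbb E}\,\Psi(c). \tag{13}$$

Fix the transcript. If $\Psi>e^{-3d}$, then some $u_t$ exceeds $e^{11d}$. Since $\int u_t\,d\mu=1$, this happens on a set of $\mu$-measure at most $e^{-10d}$. Also, almost everywhere,
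$$\|\nabla\Psi\|\le2\sqrt d\,\max_tu_t\omega_tb_t\le2\sqrt d\,\Big[\Psi+\max_tu_t\omega_t(b_t-1)_+\Big].$$
Applying (F1) to $(\Psi-e^{-3d})_+$ and rearranging gives
$$\int\Psi\,d\mu\le2e^{-3d}+\int\max_tu_t\omega_t(b_t-1)_+\,d\mu. \tag{14}$$

Now fix $c$. Let $t_r$ be the first time that $\|\nabla v_t\|>r\sqrt d$, with $t_r=\infty$ if there is none. Since $b_t\le e^d$, the last integrand in (14) is at most
$$\int_1^{e^d}\max_{t\ge t_r}u_t\omega_t\,dr,$$
where an empty maximum is zero.

Call a time $s\ge t_r$ a *record* if $\lfloor\log_2(u_s/\Lambda)\rfloor$ exceeds all its values on $[t_r,s)$. This event is determined by $\Pi_s$. For each $t\ge t_r$ there is a record $s\le t$ with $u_s\ge u_t/2$, and then $\omega_s\ge\omega_t/2$. Changing measure at each time $s$ gives
$$\bar{\mathbb E}\max_{t\ge t_r}u_t\omega_t\le4\,\bar{\mathbb E}\sum_{\text{records }s}u_s\omega_s=4\,\mathbb E_c\sum_{\text{records }s}\omega_s .$$

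Records with $u_s<\Lambda$ contribute at most 2 to the last sum, by $\omega_s\le u_s/\Lambda$ and a geometric series. The first record with $u_s\ge\Lambda$ contributes at most 1. The later ones contribute at most 2, by the third term in $\omega_s$. So the sum is at most 5.

If $u_{t_r}>\Lambda^2$, then $u_{t_r-1}\ge\Lambda^2e^{-d}$, and the sum is at most $Me^d/\Lambda\le e^{-23d}$. Hence
$$\bar{\mathbb E}\max_{t\ge t_r}u_t\omega_t\le20\,P_c(t_r\le M,\ u_{t_r}\le\Lambda^2)+4e^{-23d}\le20\,P_c(Y_M>r-1)+4e^{-23d}.$$
Integrating over $r$ and using (13) and (14), we obtain
$$\int\mathbb E_cX_M\,d\mu\le20\int\mathbb E_cY_M\,d\mu+3e^{-3d}.$$
By (9) and (11), each integral is within $e^{-4d}$ of the corresponding average over any bin. Averaging over the bin and the other digits proves (12).

### Step 5: The budget bounds the scores

Fix $x$. By (10), $\nabla\ell_t(x)=\sum_km_{k,t}$, where $m_{k,t}=\mathbb E_x[y_k\mid\Pi_t]-\mathbb E_xy_k$.

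We argue as in [9]. Exponential tilts of a truncated view are again of the form in (F2), so $y_k$ is 1-sub-Gaussian. The variational formula for relative entropy then gives $\mathbb E_x\|m_{k,M}\|^2\le2I(y_k;\Pi)$. The views are independent both before and after conditioning on $\Pi$, so the vectors $m_{k,M}$ are orthogonal in $L^2$. Therefore
$$\mathbb E_x\Big\|\sum_{k\ge2}m_{k,M}\Big\|^2\le2\sum_{k\ge2}I(y_k;\Pi)\le2I(y_2,\dots,y_K;\Pi\mid y_1)\le2\mathcal I.$$

Let $\sqrt d\,G_i$ be the maximum over $t$ of the norm of the $i$-th block of $\sum_{k\ge2}m_{k,t}$. Doob's inequality gives $\sum_i\mathbb EG_i^2\le8\mathcal I/d$.

Each block of the lead's term $m_{1,t}$ has norm at most $10\sqrt d$, and $10\gamma_l\le1/2$. Since $\nabla v_t=\gamma_l\nabla_{x_i}\ell_t$, it follows that $Y_M^{(i,l)}\le(\gamma_lG_i-1/2)_+$. Summing a geometric series,
$$\sum_l\gamma_l^{-2}Y_M^{(i,l)}\le G_i\sum_{l:\,1/\gamma_l<2G_i}\gamma_l^{-1}\le4G_i^2 .$$
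Together with (12), this yields
$$\sum_{\alpha=(i,l)}4\rho_l^2\,\mathbb EX_M^\alpha\le\frac{2560\rho^2\mathcal I}{d}+4e^{-2d}. \tag{15}$$

### Step 6: Only localized digits are informative

Fix a coordinate $m$. Given the labels, the score of the digits with respect to $\theta_m$ is
$$Z=\sum_\alpha Z_\alpha,\qquad Z_\alpha=\frac{\rho_l\xi_{\alpha,m}S_{\alpha,m}}{1+\rho_l\theta_m\xi_{\alpha,m}S_{\alpha,m}}.$$
The $Z_\alpha$ are independent and centered, and $|Z_\alpha|\le2\rho_l\le1$. The Fisher information of the transcript is $\mathcal J=\mathbb E\bar Z^2$, where $\bar Z=\mathbb E[Z\mid\Pi]$.

Let $W$ be a bounded function of $\Pi$ and of the digits other than $c_\alpha$. For $\alpha'\ne\alpha$, we claim that
$$\big|\mathbb E[Z_\alpha\chi^\alpha W]\big|\le e^{-4d}\sup|W|,\qquad\big|\mathbb E[Z_\alpha\chi^\alpha(1-\chi^{\alpha'})W]\big|\le e^{-4d}\sup|W|. \tag{16}$$
Given the other digits, the first expectation equals
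$$\bar{\mathbb E}\Big[W\sum_s\Pr(S_\alpha=s)\,Z_\alpha(s)\,\frac1{|\mathcal C_s|}\sum_{c\in\mathcal C_s}\tilde u_M(c)\chi(c)\Big].$$
By (9), the bin average is within $e^{-4d}$ of a number that does not depend on $s$. That number contributes nothing, because $Z_\alpha$ is centered. The second bound follows in the same way from the second test function in (8).

Let $U=\sum_\alpha Z_\alpha\chi^\alpha$. Since $\mathcal J=\mathbb E[\bar Z(Z-U)]+\mathbb E[\bar ZU]$, Young's inequality gives
$$\mathcal J\le\mathbb E(Z-U)^2+2\,\mathbb E[\bar ZU].$$
By (16) and $|\bar Z|\le nJ\le e^d$, the last term is at most $2e^{-2d}$. For the off-diagonal terms of $\mathbb E(Z-U)^2$, write
$$(1-\chi^\alpha)(1-\chi^{\alpha'})=1-\chi^{\alpha'}-\chi^\alpha(1-\chi^{\alpha'}).$$
By independence and (16), these terms total at most $2e^{-2d}$. The diagonal terms are bounded by (15), because $(1-\chi^\alpha)^2\le X_M^\alpha$. Thus, for all $\theta\in[-1,1]^q$,
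$$\mathcal J\le2560\rho^2\mathcal I/d+8e^{-2d}.$$

Along the edge from $\theta$ to $\theta'$, we have $\mathsf H\le\frac12\int_{-1}^1\sqrt{\mathcal J}\,d\theta_m\le\sup\sqrt{\mathcal J}$. Removing the truncation adds at most $2\sqrt{2e^{-3d}}$ to $\mathsf H$. Squaring proves (4). ∎

## Appendix B: Proof of Theorem 2

### Step 1: A chain of hidden directions

Let $\tau=10^{-3}$ and $q=\lceil C_3\ln D\rceil\le d$, where $C_3$ is a large universal constant. For an integer $T$ chosen below, draw $\theta_1,\dots,\theta_T$ independently and uniformly from $\{\pm1\}^q$. Write $w=(w_1,\dots,w_T)$ with $w_j\in\mathbb R^q$, and let the loss ignore any further coordinates. Put $u_j=\theta_j/\sqrt q$ and $z_j=\langle u_j,w_j\rangle$.

Fix three smooth functions with the following properties.

- $\psi=0$ on $(-\infty,\tau]$, $0\le\psi''\le3$, $\psi'(z)\ge z-2\tau$ for $z\le1/2$, and $\psi'=1$ on $[1/2,\infty)$.
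- $\zeta$ is non-increasing, equals 1 on $(-\infty,2]$, and vanishes on $[3,\infty)$.
- $\Gamma$ is non-increasing, equals 1 on $(-\infty,1/64]$, vanishes on $[1/16,\infty)$, and has $|\Gamma'|\le32$.

Define
$$G(w)=\sum_{j=1}^T\Big[\tfrac12\|w_j\|^2-\zeta(\|w_j\|)\psi(z_j)\Big],\qquad\mathcal K=\{w:\|\nabla G(w)\|\le1/4\}.$$
We have $\langle\nabla_jG,w_j\rangle\ge\|w_j\|^2-\|w_j\|$. On $\mathcal K$ it follows that $\|w_j\|\le5/4$, that $\nabla_jG=w_j-\psi'(z_j)u_j$, that $\|\nabla^2G\|\le2$, and that $z_j\ne1/2$. Hence the index
$$j(w)=\min\{j:z_j<1/2\}$$
is locally constant near $\mathcal K$.

Draw $x$ from the common marginal in Lemma 1, with parameters (5). Draw labels $\xi_1,\dots,\xi_T$ independently given $x$, so that $(x,\xi_j)\sim\mathcal P_{\theta_j}$. Set
$$f^\circ(w;x,\xi)=G(w)-3\tau\,\Gamma(\|\nabla G(w)\|^2)\,\langle v,w_{j(w)}\rangle,\qquad v=\frac{V(x,\xi_{j(w)})}{J\rho}. \tag{17}$$
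The second term is taken to be zero if no $z_j$ is below $1/2$. It is smooth, and it vanishes outside $\mathcal K$. Its gradient in $w$ is linear in $v$, with operator norm at most
$$3\tau\big(1+32\cdot2\cdot2\cdot\tfrac14\cdot\tfrac54\big)=123\tau. \tag{18}$$

The population loss $F^\circ$ is (17) with $v=u_{j(w)}$. The Hessian of $G$ is block diagonal with uniformly bounded blocks, and so is that of $\|\nabla G\|^2$ on $\mathcal K$. Hence $F^\circ$ is $L_0$-smooth for a universal $L_0\ge1$. Also $F^\circ(0)=0$ and $F^\circ\ge-T/2-1\ge-2T$.

Say that $w$ *touches* link $j$ if $\|w_j\|<3$ and $z_j>\tau$. We claim that
$$\|\nabla F^\circ(w)\|\ge\tau\quad\text{unless }w\text{ touches link }T. \tag{19}$$
If $\|\nabla G\|\ge1/8$, then (18) gives $\|\nabla F^\circ\|\ge1/8-123\tau\ge\tau$. Otherwise the factor $\Gamma$ equals 1 near $w$. If $w$ does not touch link $T$, then $j=j(w)$ exists, and
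$$\langle\nabla_jF^\circ,u_j\rangle=z_j-\psi'(z_j)-3\tau\le-\tau .$$

Finally, put $\lambda=2\varepsilon/\tau$ and
$$f(w;x,\xi)=\frac{\lambda^2L_0}{L}f^\circ\Big(\frac{Lw}{\lambda L_0};x,\xi\Big),\qquad T=\Big\lfloor\frac{\Delta L}{2\lambda^2L_0}\Big\rfloor=\Theta\Big(\frac{\Delta L}{\varepsilon^2}\Big).$$
Assumptions 3 and 4 hold by scaling. By (18), the sample gradient depends on $V$ through a linear map of norm at most $246\varepsilon/(J\rho)\le a$. This gives Assumptions 1 and 2. The lower bound in (19) becomes $2\varepsilon$. Below, models are expressed in the coordinates of $f^\circ$.

### Step 2: Each link is slow

Let $r=\lfloor d/(C_4\rho^2\mathcal I)\rfloor$ for a large universal $C_4$. If $\mathcal I=0$, let $r$ be any positive integer.

Define *run $j$* by setting $u_j=\dots=u_T=0$ in the formula for $f^\circ$, while keeping the same samples and all other randomness. Suppose that $w$ touches no link $j'\ge j$. Then the removed terms of $G$ vanish at $w$ with all their derivatives, and on $\mathcal K$ the index $j(w)$ is unchanged. So run $j$ agrees with the true run up to and including the first model that touches such a link. Touching always refers to the true directions.

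In run $j$, let $t_*$ be the first index at which the model touches link $j-1$. Take $t_*=0$ for $j=1$, and $t_*=\infty$ if there is no such index. Call link $j$ *fast* if some model of run $j$ with index at most $t_*+r$ touches a link $j'\ge j$. We show that
$$\Pr(\text{link }j\text{ is fast})\le1/16. \tag{20}$$

By Hoeffding's inequality, a fixed model touches a given link with probability at most $e^{-q\tau^2/18}$. There are at most $2D$ models and at most $D$ links, and run $j$ is independent of $\theta_{j+1},\dots,\theta_T$. So links $j'>j$ contribute at most $2D^2e^{-q\tau^2/18}\le1/32$ to (20).

It remains to treat link $j$. Before round $t_*$, the gradient functions involve only $\theta_1,\dots,\theta_{j-1}$ and the labels $\xi_1,\dots,\xi_{j-1}$. By part 1 of Lemma 1, $\theta_j$ is still uniform after conditioning on those directions and on everything the parties have seen before that round.

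In each of the next $r$ rounds, the gradient functions involve at most one label component, with index at most $j$. That index is determined by the broadcast model. Rounds that do not involve $\xi_j$ can be simulated with public randomness independent of $\theta_j$. For the other rounds, draw $D$ samples from $\mathcal P_{\theta_j}$ in advance, publish their labels, and use them in order. These labels are also independent of $\theta_j$.

Given all this public information, the $r$ rounds form a protocol with budget $r\mathcal I$. By (4), neighboring values of $\theta_j$ give transcript laws with
$$\mathsf H^2\le\eta:=5120/C_4+e^{-d}.$$

The logarithmic Sobolev inequality on the uniform cube [21] states that
$$\operatorname{Ent}(g^2)\le\tfrac12\sum_{m=1}^q\mathbb E\big(g(\theta)-g(\theta^{(m)})\big)^2,$$
where $\theta^{(m)}$ is $\theta$ with coordinate $m$ flipped. Apply it to the square root of the transcript density and integrate over transcripts. This shows that the conditional mutual information between $\theta_j$ and the transcript is at most $q\eta/2$.

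For a fixed list of at most $2D$ models, the fraction of values of $\theta_j$ for which link $j$ is touched is at most $2De^{-q\tau^2/18}\le e^{-q\tau^2/36}$. Fano's inequality for lists therefore bounds the probability of touching link $j$ by
$$\frac{q\eta/2+\ln2}{q\tau^2/36}\le\frac1{32},$$
provided $C_3$, $C_4$ and $d$ are large. This proves (20).

### Step 3: Counting rounds

In the true run, let $t_j$ be the first index at which a model touches a link $j'\ge j$, and put $t_0=0$. These indices are non-decreasing.

Suppose that $t_j\le R$ and link $j$ is not fast. Run $j$ agrees with the true run through index $t_j$, so $t_j>t_*+r$ and $t_*\ge t_{j-1}$. Hence $t_j\ge t_{j-1}+r+1$.

By (20) and Markov's inequality, at least $T/2$ links are not fast with probability at least $7/8$. If $R<T(r+1)/2$, then on this event the output does not touch link $T$. By (19), some choice of directions then gives
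$$\mathbb E\|\nabla F(w^{(R)})\|^2\ge\tfrac78(2\varepsilon)^2>\varepsilon^2 .$$
A successful scheme therefore has $\mathcal I>0$ and
$$R\ge\frac T2\max\Big\{1,\frac{d}{C_4\rho^2\mathcal I}\Big\}.$$
This proves the bounds on $R$ and $R\mathcal I$. The bound on $K$ follows from the single-device simulation in the proof of Theorem 1. ∎

## Appendix C: Proof of Lemma 2

Treat each coordinate separately, scaled so that $y_k=x+n_k$ with $n_k\sim\mathcal N(0,1)$. For each wavelength $\lambda\in\{p^{1/4},1\}$, helper $k$ forms $\cos(y_k/\lambda)$ and $\sin(y_k/\lambda)$.

Under OMA, each of $p$ helpers sends four random signs whose conditional means are these four numbers. Under AirComp, all helpers send the four numbers in four slots, with amplitude $\sqrt{N_0p}/((K-1)h)$. The costs are as stated, since $\cos^2+\sin^2=1$.

In either case, after normalization the server obtains
$$e^{-1/(2\lambda^2)}e^{\mathrm ix/\lambda}+e_\lambda ,$$
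where the real and imaginary parts of $e_\lambda$ are centered and sub-Gaussian with variance proxy $2/p$. The phase of this number is $x/\lambda+\phi_\lambda$ modulo $2\pi$, with $|\phi_\lambda|\le\pi\sqrt e\,|e_\lambda|$.

Put $\lambda_1=p^{1/4}$. The lead takes the point $x'$ of $x+\lambda_1\phi_{\lambda_1}+2\pi\lambda_1\mathbb Z$ nearest to $y_1$. It outputs the point $\hat x$ of $x+\phi_1+2\pi\mathbb Z$ nearest to $x'$. Both sets are determined by the observed phases.

Suppose that $|n_1|\le\lambda_1$, $|\phi_{\lambda_1}|\le1/\lambda_1$ and $|\phi_1|\le1$. Then $x'=x+\lambda_1\phi_{\lambda_1}$ and $\hat x=x+\phi_1$, so this event contributes $O(1/p)$ to the mean squared error.

The complementary event has probability $O(e^{-\sqrt p/C})$, and $|\hat x-x|\le|n_1|+\pi\lambda_1+\pi$ always holds. By the Cauchy–Schwarz inequality, it also contributes $O(1/p)$. Summing over the $d$ coordinates and undoing the scaling proves the lemma. ∎

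## References

[1] D. Wen, S. Xie, X. Cao, Y. Cui, J. Xu, Y. Shi, and S. Cui, "Integrated sensing, communication, and computation for over-the-air federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 25, 2026; arXiv:2508.15185.

[2] P. Liu *et al.*, "Toward ambient intelligence: Federated edge learning with task-oriented sensing, computation, and communication integration," *IEEE J. Sel. Topics Signal Process.*, 2023.

[3] M. Karbalayghareh, D. J. Love, and C. G. Brinton, "Distributed edge learning under imperfect data sensing," arXiv:2607.18649, 2026.

[4] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

[5] T. Berger, Z. Zhang, and H. Viswanathan, "The CEO problem," *IEEE Trans. Inf. Theory*, 1996.

[6] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, 1998.

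[7] M. Gastpar, "Uncoded transmission is exactly optimal for a simple Gaussian 'sensor' network," *IEEE Trans. Inf. Theory*, 2008.

[8] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *Proc. STOC*, 2016.

[9] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," arXiv:2102.05802, 2021.

[10] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," *Proc. STOC*, 2019.

[11] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson, "The communication complexity of distributed estimation," arXiv:2511.21015, 2025.

[12] P. Sawettamalya and H. Yu, "Gap-Majority lemmas in communication complexity," arXiv:2607.07396, 2026.

[13] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

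[14] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[15] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[16] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, 2008.

[17] Y. Hu, X. Chen, and N. He, "On the bias-variance-cost tradeoff of stochastic optimization," *Proc. NeurIPS*, 2021.

[18] C. Tepedelenlioğlu and A. B. Narasimhamurthy, "Universal distributed estimation over multiple access channels with constant modulus signaling," *IEEE Trans. Signal Process.*, 2010.

[19] D. Bakry and M. Ledoux, "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator," *Invent. Math.*, 1996.

[20] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, 1976.

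[21] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, 1975.
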